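# The Sample Cost of Ill-Conditioning in Distributed Sparse Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of samples $N$ needed for fast distributed estimation of an $s$-sparse vector in $\mathbb R^d$. The design is Gaussian, with unknown covariance of condition number $\kappa$. The accelerated method of Maros and Scutari is guaranteed to work when $N\gtrsim\kappa s\log d$, whereas best subset selection needs no factor $\kappa$ at small noise. We prove that fast methods cannot avoid this factor, and we find the constant. For fixed $\kappa\ge2$, small positive noise, and large $s$ and $d/s$, the threshold for first-order methods is $N=2\kappa s\log(d/s)$. A fixed fraction above it, acceleration reaches the LASSO precision at a linear rate with time constant $\mathcal O(\sqrt\kappa)$. A fixed fraction below it, *every* adaptive randomized first-order method needs $\Omega(s\log(d/s))$ gradient evaluations. The same barrier holds with *unlimited local computation* if each agent has a sufficiently small share of the data: $r$ rounds and $B$ bits must then satisfy $r(B+N)=\Omega(N^2)$. No complexity-theoretic conjecture or span assumption is used.

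## 1 Introduction

Consider $m$ agents that share the $N=mn$ observations of the linear model

$$y=X\theta^\star+\sigma\xi,\qquad \xi\sim\mathcal N(0,I_N),\tag{1}$$

where $\theta^\star\in\mathbb R^d$ is $s$-sparse and the rows of $X$ are i.i.d. $\mathcal N(0,\Sigma)$. The unknown matrix $\Sigma$ has spectrum in $[1/\kappa,1]$. Agent $i$ owns $n$ rows $(X_i,y_i)$ and the loss $f_i(\theta)=\frac1{2n}\|X_i\theta-y_i\|^2$. The global loss is $f=\frac1m\sum_if_i$.

Maros and Scutari [1] minimize $f$ over an $\ell_1$ ball by a decentralized accelerated method. It gets within $\varepsilon$ of the LASSO precision in $\mathcal O(\sqrt\kappa\log1/\varepsilon)$ iterations, at a rate that does not depend on the dimension. In the present normalization, their analysis [1, Cor. 1 and App. A.6.1] requires

$$N\gtrsim\kappa\,s\log d.\tag{2}$$

They justify the scaling of $N$ by minimax lower bounds. At small noise, those bounds account for $s\log d$ but not for $\kappa$, since best subset selection succeeds with $\mathcal O(s\log(d/s))$ samples. This leaves a question: *can some other method keep a dimension-free iteration or round count while using fewer samples than (2)?*

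### 1.1 Conditioning and sample size: Challenges and open problems

To our knowledge, existing lower bounds do not answer this question.

**First**, the known evidence that ill-conditioning hurts all efficient algorithms is conditional. It rests on worst-case hardness and sparse outputs [3], on the low-degree conjecture [4, 5], or, for the sparsity of the output, on small-set expansion [6]. Such results do not constrain agents with unlimited computing power.

**Second**, the bounds for general first-order methods in [7] concern designs with independent entries, a constant number of iterations, and restricted updates. The evidence in [8] for the threshold $2s\log(d/s)$ concerns isotropic designs.

**Third**, bounds for arbitrary matrix-vector queries cover PCA, dense least squares, and planted detection problems [9, 10, 11]. They do not give a sample threshold for (1).

**Fourth**, the communication bounds for sparse regression in [12] are at most of order $md$ bits, the cost of one gradient exchange. Round bounds for decentralized optimization [13, 14] use adversarial losses and say nothing about sample size.

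### 1.2 Main contributions

**A sharp threshold for first-order methods.** At small positive noise, (2) can be improved to $(2+o(1))\kappa s\log(d/s)$ and no further (Theorems 1 and 2). Across this threshold, the gradient complexity jumps from dimension-free to $\Omega(s\log(d/s))$. The upper bound follows from standard tools. The lower bound is the main result.

**The same barrier for arbitrary protocols.** When local samples are small, unlimited local computation does not lower the threshold unless rounds times bits is of order $N^2$ (Theorem 3). For polynomial sparsity, a large fixed number of agents, and $o(\log d)$ rounds, the factor $\kappa$ persists up to $s\,d^{1-\chi}$ bits for every small fixed $\chi>0$ (Corollary 2).

**A limit on precision.** For sample sizes within a constant factor above the threshold, first-order methods with $o(s\log(d/s))$ queries cannot beat the LASSO error by more than a constant factor. This error is of order $\kappa$ times the guarantee for best subset selection (Corollary 1).

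## 2 Setup and Background

Throughout, $c,C$ denote positive universal constants, $\|\cdot\|$ is the Euclidean norm, and

$$M\triangleq\lfloor d/s\rfloor\ge3,\qquad S\triangleq s\log M,\qquad \bar\kappa\triangleq\kappa(1+\kappa\sigma^2).$$

• **Statistical model.**

**Assumption 1.** *Model (1) holds with $\xi$ independent of $X$, $\|\theta^\star\|_0\le s$, $\|\theta^\star\|\le1$, $\sigma>0$, and $\kappa^{-1}I\preceq\Sigma\preceq I$, where $\kappa\ge2$. Algorithms know $s,\kappa,\sigma$ and $R=\|\theta^\star\|_1$, but not $\Sigma$.*

• **Algorithms.** We consider two classes. Both may be randomized, and both receive all of $y$ for free.

A *first-order method with $Q$ queries* accesses $X$ through at most $Q$ adaptively chosen products $Xu$ or $X^\top w$. Its computation and communication are unrestricted. A local or global gradient costs two queries, so $t$ iterations of [1, Algorithm 1] cost $\mathcal O(mt)$ queries on any network.

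In an *$(r,B)$-protocol*, each agent writes a binary string on a public board in each of $r\ge1$ rounds. The string is an arbitrary function of the agent's data and the earlier rounds, taken from a prefix-free set. The total length is at most $B$. The estimate is computed by one arbitrary agent from the board and its own data. This class contains the bit-limited protocols on every mesh network.

• **The unrestricted benchmark.** Let $\theta^{\rm bs}$ minimize $f$ over $s$-sparse vectors. If $N\ge CS$, then with probability at least $1-e^{-S}$,

$$\|\theta^{\rm bs}-\theta^\star\|^2\le C\kappa\sigma^2S/N.\tag{3}$$

This is standard (cf. [2]). By a union bound over the $2s$-dimensional coordinate subspaces $V$, we have $\|Xe\|\ge\frac12\sqrt{N/\kappa}\,\|e\|$ on each $V$, and $\|P_{XV}\xi\|^2\le CS$. Here $P$ denotes orthogonal projection. The error $e$ lies in some $V$, and optimality gives $\|Xe\|\le2\sigma\|P_{XV}\xi\|$.

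## 3 Algorithm and Instance Design

We first determine how far the sample requirement of acceleration can be lowered. We then describe instances on which it cannot be lowered further.

### 3.1 Warm-up: Acceleration down to the threshold

We retune the accelerated scheme [1, Eq. (9)]. Starting from $\theta^0=\psi^0=0$, let

$$z^t=\frac{\theta^t+\beta\psi^t}{1+\beta},\qquad
\psi^{t+1}=\Pi\Big((1-\beta)\psi^t+\beta z^t-\frac\beta\mu g^t\Big),\qquad
\theta^{t+1}=\beta\psi^{t+1}+(1-\beta)\theta^t.\tag{4}$$

Here $\Pi$ projects onto $\{\|\theta\|_1\le R\}$, and $\|g^t-\nabla f(z^t)\|\le\iota$ allows for rounding.

**Theorem 1.** *Under Assumption 1, let $\epsilon\in(0,1)$, $\log M\ge6/\epsilon$, and $N\ge2(1+\epsilon)\kappa S$. Set $\mu=\epsilon^2/(256\kappa)$ and $\beta=\mu\sqrt\kappa/192$. With probability at least $1-Ce^{-c\epsilon^2S}$, for all $t$,*

$$\|\theta^t-\theta^\star\|^2\le\frac{C\kappa}{\epsilon^2}\Big(1-\frac{c\epsilon^2}{\sqrt\kappa}\Big)^t+\frac{C\kappa^2}{\epsilon^4}\Big(\frac{\sigma^2S}N+\iota^2\Big).$$

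The proof combines the Lyapunov argument of [1] with Gaussian-width estimates [18, 19], in the spirit of [20]. On a mesh, each iteration can be run by summing gradients along a spanning tree.

### 3.2 A hard family

Split the first $sM$ coordinates into $s$ blocks of size $M$. Let $v$ have one entry $1/\sqrt s$ in each block, at independent uniform positions, and zeros elsewhere. Set

$$\theta^\star=v,\qquad\Sigma=I-(1-1/\kappa)vv^\top.\tag{5}$$

Negatively spiked covariances were used for sparse regression in [4, 5] and for robust regression in [15, 16]. The block prior comes from superposition codes [21].

The vector $X^\top y$ is essentially a Gaussian observation of $v$ with signal-to-noise ratio $N/\bar\kappa$. Below $2S$, such an observation identifies almost none of the support. The covariance contains much more information about $v$, but a query extracts little of it unless the query is already correlated with $v$. The proofs show that this correlation cannot be built up adaptively.

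## 4 Statistical-Computational Limits

The lower bounds hold in the following regime, where $c_1$ is a small and $C_1$ a large universal constant. For $\epsilon\in(0,1)$, define

$$\Lambda\triangleq\log\frac{\bar\kappa(1+1/\sigma)}{\epsilon},\qquad\vartheta\triangleq\frac{c_1\epsilon^4}{\bar\kappa\Lambda}.$$

**Assumption 2.** *$N\le2(1-\epsilon)\bar\kappa S$, $\ s\ge1/\vartheta$, and $\log M\ge C_1\epsilon^{-2}\log(\bar\kappa/\epsilon)$.*

**Theorem 2.** *Under Assumptions 1 and 2, draw the instance from (5). The output $\widehat\theta$ of any first-order method with $Q\le\vartheta S$ queries satisfies*

$$\mathbb P\big(\|\widehat\theta-\theta^\star\|^2\le1/2\big)\le3e^{-\vartheta S}.\tag{6}$$

**Theorem 3.** *In the setting of Theorem 2, suppose also that $n\le\vartheta S$. Then (6) holds for every $(r,B)$-protocol with*

$$r(B+S)\le\vartheta^8S^2.$$

We comment on these results for fixed $\kappa,\sigma,\epsilon$, so that $\vartheta$ is a constant.

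**(i)** We have $\bar\kappa\ge\kappa$. For $\sigma^2\le c\epsilon^4/\kappa$, Theorem 1 reaches error $1/2$ in a dimension-free number of queries at $N=2(1+\epsilon)\kappa S$. Theorem 2 requires $\Omega(S)$ queries at $N=2(1-\epsilon)\kappa S$.

**(ii)** By (3), reading $C(1+\kappa\sigma^2)S$ rows suffices for error $1/2$. Hence the loss in sample size is of order $\kappa$ at every noise level. For large $\kappa$, the order $S$ of the query bound is optimal near the threshold.

**(iii)** Let $s=\lceil d^a\rceil$ with $1/2<a<1$, let $m$ be a large constant, and let $\sigma$ be as in (i). Allow each agent $\mathcal O(d\log d)$ bits per round, enough for a gradient with accuracy $\iota=1/d$. Just above the threshold, $\mathcal O(1)$ rounds suffice. Just below it, every protocol needs $\Omega(d^{a-1/2})$ rounds.

**(iv)** Some bound on $n$ is necessary in Theorem 3. Otherwise one agent could use (3) on its own.

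### 4.1 Statistical consequences

• **Precision.** Rescaling (5) shows that the error floor in Theorem 1 has the right order.

**Corollary 1.** *Fix $\kappa\ge2$ and $C_0\ge2\kappa$. Let $s,M\to\infty$ with $2\kappa S\le N\le C_0S$ and $\kappa^2\sigma^2S/N\le1$. Every first-order method with $o(S)$ queries has, on some instance satisfying Assumption 1,*

$$\|\widehat\theta-\theta^\star\|^2>\tfrac12\kappa^2\sigma^2S/N\quad\text{with probability }1-o(1).$$

• **Larger communication budgets.** For few rounds, Theorem 3 extends to every polynomial sparsity and to far more bits.

**Corollary 2.** *Fix $\kappa\ge2$, $\sigma>0$, $\epsilon,a\in(0,1)$, and $\chi\in(0,1-a]$. Fix $m\ge m_0(\kappa,\sigma,\epsilon)$. Let $d\to\infty$ with $s=\lceil d^a\rceil$ and*

$$N\le2(1-\epsilon)\chi\,\kappa s\log d,\qquad r=o(\log d),\qquad B\le s\,d^{1-\chi}.$$

*Every $(r,B)$-protocol has, on some instance satisfying Assumption 1, $\|\widehat\theta-\theta^\star\|^2>1/4$ with probability $1-o(1)$.*

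Any $\chi<\min\{a,1-a\}$ covers protocols that exchange $d$-vectors at logarithmic precision. For these protocols, (2) has the optimal order. At the other extreme, the data needed for (3) consist of only $\mathcal O(sd\log d)$ numbers.

## 5 Conclusions

The factor $\kappa$ in the sample requirement of [1] is shared by all fast first-order methods and, when local samples are small, by all low-communication protocols. At small positive noise, the first-order threshold is $2\kappa s\log(d/s)$. We do not know whether the factor $r$ in Theorem 3 is needed, or whether the constant $2\chi$ in Corollary 2 is optimal for $\chi<1-a$. Exactly noiseless data are not covered.

## References

[1] M. Maros, G. Scutari. Acceleration in distributed sparse regression. NeurIPS, 2022.

[2] G. Raskutti, M. Wainwright, B. Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. IEEE Trans. Inf. Theory, 2011.

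[3] Y. Zhang, M. Wainwright, M. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. COLT, 2014.

[4] J. Kelner, F. Koehler, R. Meka, D. Rohatgi. Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409.

[5] R.-D. Buhai, J. Ding, S. Tiegel. Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103.

[6] H. Lin, V. Mirrokni, D. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588.

[7] M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. COLT, 2020.

[8] A. Bandeira, A. El Alaoui, S. Hopkins, T. Schramm, A. Wein, I. Zadik. The Franz–Parisi criterion and computational trade-offs in high dimensional statistics. NeurIPS, 2022.

[9] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.

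[10] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT, 2020.

[11] C. Rashtchian, D. Woodruff, P. Ye, H. Zhu. Average-case communication complexity of statistical problems. arXiv:2107.01335.

[12] M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC, 2016.

[13] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML, 2017.

[14] D. Yarmoshik, M. Klimenko. A communication complexity lower bound for nonuniformly convex consensus optimization. arXiv:2606.12675.

[15] I. Diakonikolas, W. Kong, A. Stewart. Efficient algorithms and lower bounds for robust linear regression. SODA, 2019.

[16] D. Adil, J. Błasiok, H. Chen, D. N. Sridharan. On efficient robust regression with subquadratic samples. arXiv:2605.18042.

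[17] M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. FOCS, 2017.

[18] V. Chandrasekaran, B. Recht, P. Parrilo, A. Willsky. The convex geometry of linear inverse problems. Found. Comput. Math., 2012.

[19] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. Geometric Aspects of Functional Analysis, 1988.

[20] S. Oymak, B. Recht, M. Soltanolkotabi. Sharp time–data tradeoffs for linear inverse problems. IEEE Trans. Inf. Theory, 2018.

[21] A. Joseph, A. Barron. Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity. IEEE Trans. Inf. Theory, 2012.

[22] P. Harsha, R. Jain, D. McAllester, J. Radhakrishnan. The communication complexity of correlation. IEEE Trans. Inf. Theory, 2010.

[23] C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. IEEE Trans. Inf. Theory, 2018.

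# A Appendix

Sec. A.1 fixes notation. Sec. A.2 proves a general lower bound, from which Secs. A.3 and A.4 derive Theorems 2 and 3. Sec. A.5 proves Theorem 1, and Sec. A.6 proves the corollaries. Sec. A.7 contains the supporting results for Sec. A.2.

## A.1 Notation

Define

$$\tau^2=(\kappa+\sigma^{-2})^{-1},\quad\omega=1-\tau^2,\quad\gamma=\omega/\tau^2,\quad\bar y=\frac{y}{1+\kappa\sigma^2},\quad\lambda=\|\bar y\|^2,\quad\delta=\frac{2^{-17}\epsilon^2}{\bar\kappa}.$$

Then $\gamma\ge1$, $\log(1/\tau)\le\Lambda$, $\Lambda\ge\log2$, and $\vartheta S\ge1$.

Under (5), $y$ is independent of $v$, and $\bar\kappa\lambda$ is chi-squared with $N$ degrees of freedom. Such a variable exceeds $N+2\sqrt{Nx}+2x$ with probability at most $e^{-x}$. Hence, except with probability $e^{-\epsilon^2S/32}\le e^{-\vartheta S}$,

$$\lambda\le(2-\epsilon)S.\tag{7}$$

In Secs. A.2–A.4 and A.7 we fix such a $y$ and the random seed of the algorithm.

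Let $\mathbb P_v$ be the law of $X$ given $(v,y)$. Let $\mathbb P_0$ be the law with i.i.d. standard Gaussian entries. Under $\mathbb P_v$, we have $Xv\sim\mathcal N(\bar y,\tau^2I)$, and $X$ is independently standard Gaussian on $v^\perp$. Therefore

$$L_v\triangleq\frac{d\mathbb P_v}{d\mathbb P_0}=\tau^{-N}\exp\Big(\langle\bar y,Xv\rangle-\frac\lambda2-\frac\gamma2\|Xv-\bar y\|^2\Big).\tag{8}$$

Maximizing over $Xv$ gives $L_v\le\tau^{-N}e^\lambda\le e^{S/\vartheta}$.

## A.2 A general lower bound

Split the rows into $p$ groups, with data $(X_j,\bar y_j)$ and sizes $n_j\ge0$. The *state* of group $j$ is a pair of subspaces $A_j\subseteq\mathbb R^d$ and $W_j\subseteq\mathbb R^{n_j}$, initially $\{0\}$ and $\operatorname{span}(\bar y_j)$. The state and $P_{W_j}X_j$ are always revealed. Two operations change the state:

- A *probe* of a subspace $F$ replaces $(A_j,W_j)$ by $(A_j+F,\ W_j+X_jF)$.
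- A *row query* adds a vector to $W_j$.

The *residual* $Y_j=P_{W_j^\perp}X_j$ lies in the space of matrices that vanish on $A_j$ and have range in $W_j^\perp$. Let $\mathsf g_j$ be the standard Gaussian measure on that space.

Suppose $Y_j\sim\mathsf g_j$. Given the outcome of a fixed operation, the new residual is standard Gaussian on the new space (cf. [10]). For a row query this is immediate. For a probe, we may take $F\perp A_j$ and condition first on $Y_jP_F$. This fixes the new $W_j$, and the components of $Y_jP_{F^\perp}$ in $W_j$ and $W_j^\perp$ remain independent.

**Definition 1.** *An exploration with parameters $U\ge p$, $n_0\ge0$, $\Gamma\ge2$ consists of $U$ turns. Turn $t$ belongs to a prescribed group $j_t$. Let $\mathcal F_t$ be the information revealed after turn $t$, and set $A^0=\{0\}$. We require the following.*

*(E1) Turn $t$ starts with a probe of $A^{t-1}$ at group $j_t$, called the synchronization. It continues with operations on that group and announcements, all determined by $\mathcal F_{t-1}$ and $X_{j_t}$. At its end, $A^t\triangleq A_{j_t}$.*

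*(E2) If $n_{j_t}>n_0$, then $A^t=A^{t-1}$.*

*(E3) For $t<U$, under $\mathbb P_0$ and given $\mathcal F_t$, the residuals are independent. Moreover, for all $j$, all $b,u\in\mathbb R^d$, and all continuous $\phi\ge0$,*

$$\mathbb E_0[\phi(Y_jb,Y_ju)\mid\mathcal F_t]\le\Gamma\,\mathbb E_{G\sim\mathsf g_j}\phi(Gb,Gu).$$

For an integer $T\ge1$, let $\mathcal D_t$ be the event that every $A_j$ and $W_j$ has dimension at most $T$ after turn $t$.

**Theorem 4.** *Under Assumptions 1 and 2 and (7), suppose that $n_0+pT+U\log\Gamma\le10\vartheta S$. Then*

$$\mathbb E_v\,\mathbb P_v\big(\|P_{A^U}v\|^2>\delta,\ \mathcal D_U\big)\le e^{-\vartheta S}.$$

As in [9], we stop at the first large overlap with $v$. The key step is to dominate the likelihood at that time by exponentials of *affine* functions of $v$.

Choose orthonormal vectors $o_1,o_2,\dots$ adaptively, so that each $A^t$ is spanned by an initial segment. Let

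$$\mathcal A=\{\alpha\in(\Delta\mathbb Z)^T:\|\alpha\|^2\le\delta\},\qquad\Delta=\delta^{3/2}/\sqrt T.$$

The integer vectors $\alpha/\Delta$ have $\ell_1$ norm at most $T/\delta$, so $|\mathcal A|\le(4e/\delta)^T$.

Let $Z_l$ be the residual of group $j_l$ just before turn $l$. Let $I_l$ index the vectors $o_i$ that this group acquires in the synchronization of turn $l$. For $\alpha\in\mathcal A$, set $b_l=\sum_{i\in I_l}\alpha_io_i$ on $\mathcal D_{l-1}$, and $b_l=0$ otherwise. With $w_l=Z_lb_l$, define

$$H_{t,\alpha}(u)=\langle\bar y,Xu\rangle-\frac\lambda2+\sum_{l<t}\Big[-\omega\langle w_l,Z_lP_{b_l^\perp}u\rangle-\frac{\omega(1+\omega)}2\|w_l\|^2+\frac\omega2n_{j_l}\|b_l\|^2\Big].\tag{9}$$

Finally, let $J=2N\delta^2+2(n_0+pT)\Lambda+U\log\Gamma$.

**Proposition 1.** *Suppose $n_{j_t}\le n_0$. On $\mathcal D_{t-1}\cap\{\|P_{A^{t-1}}v\|^2\le\delta\}$,*

$$\mathbb E_0[L_v\mid\mathcal F_{t-1},X_{j_t}]\le e^J\sum_{\alpha\in\mathcal A}e^{H_{t,\alpha}(v)}.$$

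**Proposition 2.** *For fixed $t$, $\alpha$, and $u$ with $|\|u\|^2-1|\le\delta$,*

$$\mathbb E_0\,e^{H_{t,\alpha}(u)}\le e^{J+\lambda(\|u\|^2-1)/2}.$$

**Lemma 1.** *Let $H$ be a random affine function and $A$ a random subspace of dimension at most $T$, jointly independent of $v$. Suppose that $\mathbb Ee^{H(u)}\le e^{\lambda(\|u\|^2-1)/2}$ whenever $|\|u\|^2-1|\le\delta$. Then*

$$\mathbb E\big[e^{H(v)}\mathbf 1\{\|P_Av\|^2>\delta\}\big]\le2\cdot5^Te^{-2^{-12}\epsilon^2\delta S}.$$

These three results are proved in Sec. A.7.

*Proof of Theorem 4.* Consider the event that $\mathcal D_t$ holds and $\|P_{A^{t-1}}v\|^2\le\delta<\|P_{A^t}v\|^2$. By (E2), it is empty unless $n_{j_t}\le n_0$. By (E1), it is determined by $(v,\mathcal F_{t-1},X_{j_t})$. Proposition 1 therefore bounds its probability by

$$e^J\sum_\alpha\mathbb E_v\mathbb E_0\big[e^{H_{t,\alpha}(v)}\mathbf 1\{\|P_{A^t}v\|^2>\delta,\ \mathcal D_t\}\big].$$

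By Proposition 2, Lemma 1 applies to $H=H_{t,\alpha}-J$, with $A=A^t$ on $\mathcal D_t$ and $A=\{0\}$ otherwise. Summing over $t$ gives

$$2U\exp\big(2J+T\log(20e/\delta)-2^{-12}\epsilon^2\delta S\big).$$

Since $N\le2\bar\kappa S$, we have $4N\delta^2\le2^{-14}\epsilon^2\delta S$. The remaining positive terms, including $\log2U$, total at most $C\Lambda\vartheta S$. This is at most $2^{-14}\epsilon^2\delta S$ for small $c_1$. The bound is thus at most $\exp(-2^{-13}\epsilon^2\delta S)\le e^{-\vartheta S}$. $\square$

## A.3 Proof of Theorem 2

Use two groups: an empty one, and one containing all rows. Each query takes two turns.

For a query $Xu$, the empty group probes $u$. The full group then synchronizes, which reveals $Xu$. For a query $X^\top w$, the empty group only synchronizes, and the full group makes the row query $w$. A last pair of turns adds $\widehat\theta$ to $A^U$.

All operations are determined by revealed information, so the residual stays exactly Gaussian under $\mathbb P_0$. This is an exploration with $p=2$, $n_0=0$, $\Gamma=2$, and $U=2Q+2$. The event $\mathcal D_U$ always holds for $T=Q+2$, and the hypothesis of Theorem 4 is satisfied.

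Since $\widehat\theta\in A^U$, we have $\|\widehat\theta-v\|^2\ge1-\|P_{A^U}v\|^2$. Theorem 4 and (7) give (6). $\square$

## A.4 Proof of Theorem 3

Merge the agents into groups of at most $n_0=\vartheta S$ rows. All but one group can be given at least $n_0/2$ rows, so $p\le4\bar\kappa/\vartheta+1\le\vartheta^{-2}$. Set

$$\eta=\vartheta^3S/r\ge\vartheta^{-5}\ge3,\qquad\Gamma=2e^\eta.$$

In each round, every group takes one turn. It synchronizes, announces the messages of its agents, and runs the procedure below. In one final turn, the group of the output agent synchronizes and probes $\widehat\theta$. Thus $U=pr+1$.

Before the final turn, the following invariant holds under $\mathbb P_0$. Given the revealed information, the residuals are independent, and $Y_j$ has law $\mathsf g_j$ conditioned on a set $\mathcal R_j$ of positive measure. Indeed, a discrete announcement replaces $\mathcal R_j$ by a subset, and a probe replaces it by a section.

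**Restoring (E3).** We adapt the density-restoring partition of [17] to Gaussian space. Let $F_1,F_2,\dots$ enumerate the spans of pairs of rational vectors. Write $\mathsf g(\mathcal R\mid F)(Y)$ for the Gaussian measure of the section of $\mathcal R$ selected by probing $F$ at $Y$.

A *pass* starts from $\mathcal R^0=\mathcal R_j$, of measure $g$, and defines

$$\mathcal C^l=\{Y\in\mathcal R^{l-1}:\mathsf g(\mathcal R^{l-1}\mid F_l)(Y)>e^\eta g\},\qquad\mathcal R^l=\mathcal R^{l-1}\setminus\mathcal C^l,\qquad\mathcal R^\infty=\bigcap_l\mathcal R^l.$$

The group announces which of $\mathcal C^1,\mathcal C^2,\dots,\mathcal R^\infty$ contains $Y_j$.

- If it is $\mathcal C^l$, the group makes an *extra probe* of $F_l$ and starts a new pass. The new set is a full section of $\mathcal R^{l-1}$, so its measure exceeds $e^\eta g$.
- If it is $\mathcal R^\infty$ and $\mathsf g(\mathcal R^\infty)<g/2$, the group starts a new pass.
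- Otherwise the turn ends.

At the end of the turn, $\mathsf g(\mathcal R^\infty\mid F_l)\le e^\eta g\le\Gamma\,\mathsf g(\mathcal R^\infty)$ for every $l$. So the outcome of probing $F_l$ has density at most $\Gamma$ relative to its Gaussian law. This proves (E3) for rational $b,u$. Dominated convergence extends it to all $b,u$ for bounded $\phi$, and monotone convergence removes boundedness. Turns of other groups do not affect this property.

**Counting extra probes.** Let $D$ count the extra probes so far, and let $\ell$ count the protocol bits so far. We claim that

$$\Phi=e^{\eta D/4}\,2^{-\ell/2}\prod_j\mathsf g_j(\mathcal R_j)^{-1/2}$$

is a $\mathbb P_0$-supermartingale. There are three kinds of step.

- For a synchronization, $\mathbb E[\mathsf g(\mathcal R\mid F)^{-1/2}\mid\mathcal R]=g^{-1}\mathbb E_{\mathsf g}[\mathsf g(\mathcal R\mid F)^{1/2}]\le g^{-1/2}$, where $g=\mathsf g(\mathcal R)$.
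- A message with probabilities $p_x$ multiplies $\Phi$ on average by $\sum_x\sqrt{p_x}\,2^{-|x|/2}\le1$, by the Cauchy–Schwarz and Kraft inequalities.
- A pass with $\mathsf g(\mathcal R^\infty)=xg$ multiplies $\Phi$ on average by at most $(1-x)e^{-\eta/4}+\sqrt x\le(1-x)/2+\sqrt x\le1$.

Thus $\Phi$ is almost surely bounded. Since $\Phi\ge e^{\eta D/4}2^{-B/2}$, the count $D$ is finite. Every restart without an extra probe multiplies $\Phi$ by more than $\sqrt2$, so all turns terminate.

By the maximal inequality and $L_v\le e^{S/\vartheta}$,

$$\mathbb P_v(D>\vartheta^3S)\le\exp\Big(\frac S\vartheta+B-\frac{\vartheta^6S^2}{4r}\Big)\le e^{-S/\vartheta}.$$

The last step uses $\vartheta^6S^2/(4r)\ge(B+S)/(4\vartheta^2)$ and $\vartheta\le1/8$.

If $D\le\vartheta^3S$, then $\mathcal D_U$ holds with $T=\lfloor2\vartheta^3S\rfloor+2\le4\vartheta^3S$. Moreover, $n_0+pT+U\log\Gamma\le9\vartheta S$. Theorem 4 and (7) now give (6). $\square$

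## A.5 Proof of Theorem 1

We may assume $\theta^\star\ne0$. Let $\mathcal K$ be the closed cone generated by $\{\theta-\theta^\star:\|\theta\|_1\le R\}$, and let $\mathcal K_1$ be its intersection with the unit ball. Write $\mathsf w$ for Gaussian width. We use three standard facts.

- The bound $\mathsf w(\mathcal K_1)^2\le2s\log(d/s)+\frac32s$ holds [18, proof of Prop. 3.10]. Here the right side is at most $2(1+\epsilon/4)S$.
- Linear contractions do not increase width, by the Sudakov–Fernique inequality.
- Let $Z$ be an $N\times d$ standard Gaussian matrix. For $\mathcal T$ in the unit ball, $\sup_{\mathcal T}\|Zu\|\le\sqrt N+\mathsf w(\mathcal T)+x$. For $\mathcal T$ in the unit sphere, $\inf_{\mathcal T}\|Zu\|\ge\sqrt{N-1}-\mathsf w(\mathcal T)-x$. Each bound holds with probability at least $1-e^{-x^2/2}$, by [19] and Gaussian concentration.

Write $X=Z\Sigma^{1/2}$ and $q(e)=\|Xe\|^2/(2N)$. The unit vectors of $\Sigma^{1/2}\mathcal K$ lie in $\sqrt\kappa\,\Sigma^{1/2}\mathcal K_1$, so their width is at most $(1-3\epsilon/16)\sqrt N$. Apply the lower bound with $x=\epsilon\sqrt N/16$.

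Next, intersect $\sqrt\kappa(\mathcal K_1-\mathcal K_1)$ with the unit ball and map the result by $\Sigma^{1/2}$. This set has width at most $2\sqrt N$. Apply the upper bound with $x=\sqrt N$. By homogeneity, for all $e,e'\in\mathcal K$,

$$q(e)\ge\frac\mu2\|e\|^2,\qquad q(e-e')\le8\Big(\|e-e'\|^2+\frac{\|e\|^2+\|e'\|^2}\kappa\Big)\le24\Big(\|e-e'\|^2+\frac{\|e\|^2}\kappa\Big).\tag{10}$$

Conditioning on $\xi$ and using concentration also gives $|\langle\sigma X^\top\xi/N,e\rangle|\le6\sigma\sqrt{S/N}\,\|e\|$ on $\mathcal K$. These events hold together with the stated probability.

Translate coordinates so that $\theta^\star=0$. All iterates then lie in $\mathcal K$, and

$$|\langle g^t-\nabla q(z^t),e\rangle|\le\nu\|e\|\quad\text{on }\mathcal K,\qquad\nu=6\sigma\sqrt{S/N}+\iota.$$

Drop the index $t$ and set $\bar\psi=(1-\beta)\psi+\beta z$, so that $\theta^+-z=\beta(\psi^+-\bar\psi)$. Expand $q$ at $z$, and use convexity and $\langle\nabla q(z),z\rangle=2q(z)$. This gives

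$$q(\theta^+)\le(1-\beta)q(\theta)-\beta q(z)+\beta\langle g,\psi^+\rangle+\beta\nu\|\psi^+\|+\beta^2q(\psi^+-\bar\psi).$$

Since $0$ is feasible, the projection step gives

$$\beta\langle g,\psi^+\rangle\le\frac\mu2\big((1-\beta)\|\psi\|^2+\beta\|z\|^2-\|\psi^+\|^2-\|\psi^+-\bar\psi\|^2\big).$$

The tuning ensures $24\beta^2\le\mu/2$ and $24\beta^2/\kappa\le\beta\mu/8$. Also, $\nu\|\psi^+\|\le\frac\mu8\|\psi^+\|^2+2\nu^2/\mu$. By (10), the function $V=q(\theta)+\frac\mu2\|\psi\|^2$ satisfies

$$(1-\beta/2)V^+\le(1-\beta)V+2\beta\nu^2/\mu.$$

Hence $V^t\le(1-\beta/2)^tV^0+8\nu^2/\mu$. Finally, (10) gives $V^0\le C$ and $\|\theta^t\|^2\le2V^t/\mu$. $\square$

## A.6 Proofs of Corollaries 1 and 2

### A.6.1 Proof of Corollary 1

Use (5) with $\theta^\star=\varrho v$, where $\varrho^2=\kappa^2\sigma^2S/N$. Dividing $y$ by $\varrho$ gives (5) with noise variance $N/(\kappa^2S)$. For this instance $\bar\kappa=\kappa+N/S$. So Assumption 2 eventually holds with $\epsilon=1/2$, and $\vartheta$ is bounded away from zero. Apply Theorem 2 to $\widehat\theta/\varrho$. $\square$

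### A.6.2 Proof of Corollary 2

We embed a smaller instance at random and then compress the messages, following the direct-sum method of [22].

Let $h=\lceil d^{1-\chi}/s\rceil$ and $d'=\lfloor d/h\rfloor$. Then $S'\triangleq s\log\lfloor d'/s\rfloor=(\chi+o(1))s\log d$. Draw $(X',y)$ from (5) in dimension $d'$, with a noise level $\sigma'$ chosen below.

**Embedding.** The agents form $X''=\sqrt{1-\zeta}X'+\sqrt\zeta\,G$, using private standard Gaussian noise $G$. The covariance of $X''$ has spectrum in $[1/\kappa,1]$. The regression of $y$ on $X''$ has coefficient $\varrho v$ and noise variance $\tilde\sigma^2$, where

$$\varrho=\frac{\sqrt{1-\zeta}}{1-\zeta+\kappa\zeta},\qquad\tilde\sigma^2=\sigma'^2+\frac{\zeta}{1-\zeta+\kappa\zeta}.$$

Choose constants $\zeta,\sigma'>0$ such that $\varrho\in[3/4,1]$ and $\tilde\sigma=\sigma$.

Split $hd'$ coordinates of $\mathbb R^d$ into $d'$ bins of size $h$. Public randomness picks a uniform position $\pi_i$ in each bin. The agents put column $i$ of $X''$ at position $\pi_i$, and fill all other columns with private standard Gaussians. Given $(v,\pi)$, the resulting data satisfy Assumption 1.

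Run the given protocol on these data, with its seed public. An estimate with squared error at most $1/4$ yields an estimate of $v$ with squared error at most $4/9$.

**Information cost.** Let $\mathsf T$ be the transcript and $V=\operatorname{supp}v$. Condition on the seed throughout, and measure information in nats. Then

$$I(\mathsf T;X'\mid\pi,y)\le S'+I(\mathsf T;X'_V\mid\pi,y,v)+I(\mathsf T;X'_{V^c}\mid X'_V,\pi,y,v).$$

By data processing, the second term is at most $I(X'_V;X''_V\mid y,v)\le\frac{Ns}2\log(1/\zeta)$.

For the third term, condition on $(X'_V,y,v,\pi_V)$. The columns in the bins outside $V$ are independent, and their joint law with $\mathsf T$ does not depend on $\pi_{V^c}$. The $h$ cyclic shifts of $\pi_{V^c}$ select disjoint sets of these columns. Mutual information is superadditive over independent variables, and the entropy of $\mathsf T$ is at most $B$. After data processing, the third term is therefore at most $B/h\le s^2$.

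The total information is $\mathcal O(s^2\log d)$.

**Compression.** We use the following result [23] (see also [22]). Suppose two variables have mutual information $I$ bits. With shared randomness, a party knowing the first can send a prefix-free message from which the second is generated with the correct conditional law. The expected length is at most $I+\log_2(I+1)+5$.

Apply this to each message, conditionally on the public information and earlier rounds. Given $X'$ and that information, the private noises of the agents remain independent, and each has a law depending only on its owner's data. So the simulation reproduces the law of the transcript. The output agent resamples its private noise from its conditional law and computes the estimate.

By the chain rule, the expected total length is $\mathcal O(ms^2\log d+mr)$. Let $\vartheta$ correspond to $(\kappa,\sigma',\epsilon/2)$, and set $B'=\vartheta^8S'^2/(2r)$. Each agent aborts, using one flag bit per message, before exceeding $B'/m$ bits. Since $r=o(\log d)$, Markov's inequality shows that an abort has probability $o(1)$.

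For $m\ge2\kappa/\vartheta$ and large $d$, Theorem 3 applies to this $(r,B')$-protocol in dimension $d'$. The original success probability, averaged over $(v,\pi)$, is therefore $o(1)$. $\square$

## A.7 Supporting results in the proof of Theorem 4

### A.7.1 Proof of Proposition 1

Use the states after turn $t-1$, and let $q_j=\|P_{A_j}v\|^2\le\delta$. With $x_j=P_{W_j}(X_jv-\bar y_j)$,

$$\|X_jv-\bar y_j\|^2=\|x_j\|^2+\|Y_jv\|^2.$$

We bound the two contributions to (8) separately.

**Unrevealed part.** For $j\ne j_t$, use (E3) and the identity $1+\gamma(1-q_j)=\tau^{-2}(1-\omega q_j)$:

$$\tau^{-n_j}\mathbb E_0\big[e^{-\gamma\|Y_jv\|^2/2}\mid\mathcal F_{t-1}\big]\le\Gamma\tau^{-T}(1-\omega q_j)^{-n_j/2}\le\Gamma\tau^{-T}e^{n_j(\omega q_j+\delta^2)/2}.\tag{11}$$

For $j=j_t$, the factor $\tau^{-n_j}e^{-\gamma\|Y_jv\|^2/2}$ is at most $\tau^{-n_0}$.

Obtain $\alpha\in\mathcal A$ by rounding $\langle o_i,v\rangle$ toward zero for $i\le\dim A^{t-1}$, and setting the other entries to zero. Then $\langle b_l,v\rangle\ge\|b_l\|^2$. Over the rounded entries,

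$$\sum_i\big(\langle o_i,v\rangle^2-\alpha_i^2\big)\le2\Delta\sqrt{T\delta}=2\delta^2.$$

Each basis vector of $A_j$ was either acquired by synchronization or introduced by group $j$. Each vector is introduced by exactly one group, and that group has at most $n_0$ rows. Hence

$$\sum_jn_jq_j\le\sum_{l<t}n_{j_l}\|b_l\|^2+n_0\delta+2N\delta^2.\tag{12}$$

**Revealed part.** Fix $j$. The vectors $w_l$ with $j_l=j$ and $l<t$ lie in $W_j$. Each is orthogonal to the space $W_j$ as it stood before turn $l$. So they are orthogonal to each other and to $\bar y_j$, and

$$\langle w_l,x_j\rangle=\langle w_l,Z_lv\rangle\ge\langle w_l,Z_lP_{b_l^\perp}v\rangle+\|w_l\|^2.$$

Let $w$ be their sum. Completing the square, with $\omega^2/\gamma=\omega(1-\omega)$, gives

$$-\frac\gamma2\|x_j\|^2\le-\omega\langle w,x_j\rangle+\frac{\omega(1-\omega)}2\|w\|^2\le\sum_{l<t:\,j_l=j}\Big[-\omega\langle w_l,Z_lP_{b_l^\perp}v\rangle-\frac{\omega(1+\omega)}2\|w_l\|^2\Big].\tag{13}$$

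Substitute (11)–(13) into (8) and use the independence of the residuals. The result is at most $e^{J+H_{t,\alpha}(v)}$. $\square$

### A.7.2 Proof of Proposition 2

The $l$th summand of (9) is $\mathcal F_l$-measurable, because the synchronization reveals $w_l$ and $w_l^\top X_{j_l}$. Given $\mathcal F_{l-1}$, it is a continuous function of $(Z_lb_l,Z_lP_{b_l^\perp}u)$. By (E3), we may replace $Z_l$ by $G\sim\mathsf g_{j_l}$ at the cost of a factor $\Gamma$.

If $b_l=0$, the summand vanishes. Otherwise, $Gb_l$ has $k_l$ independent coordinates of variance $\|b_l\|^2\le\delta$, where $n_{j_l}-T\le k_l\le n_{j_l}$. The vector $GP_{b_l^\perp}u$ is independent of $Gb_l$, with coordinate variance at most $1+\delta$. Integrating it out, the exponential of the first two terms has expectation at most

$$\mathbb E\,e^{-(\omega-\omega^2\delta)\|Gb_l\|^2/2}=\big(1+(\omega-\omega^2\delta)\|b_l\|^2\big)^{-k_l/2}\le e^{-k_l(\omega-2\delta)\|b_l\|^2/2}.$$

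So the exponential of the whole summand has conditional expectation at most $\Gamma\exp\big((T/2+n_{j_l}\delta)\|b_l\|^2\big)$.

For each group, the sets $I_l$ are disjoint, so the values $\|b_l\|^2$ sum to at most $\delta$. The product of these predictable bounds is therefore always at most $\Gamma^Ue^{pT\delta/2+N\delta^2}\le e^J$. Divide each factor by its predictable bound and condition successively. What remains is the $\mathcal F_0$-measurable factor, and

$$\mathbb E_0e^{\langle\bar y,Xu\rangle-\lambda/2}=e^{\lambda(\|u\|^2-1)/2}.\qquad\square$$

### A.7.3 Proof of Lemma 1

Let $k=\lfloor\delta s/16\rfloor$. Assumption 2 gives $k\ge\delta s/32$.

Take a $1/2$-net of the unit sphere of $A$, of size at most $5^T$. For each net point $z$, let $\mathcal I(z)=\{i:z_i\ge\sqrt{\delta/(4s)}\}$, a set of size at most $4s/\delta$. Let $\mathcal L$ be the family of all $k$-subsets of these sets. Then $|\mathcal L|\le5^T(128e/\delta^2)^k$.

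If $\|P_Av\|^2>\delta$, some net point has $\langle z,v\rangle>\frac78\sqrt\delta$. The set $\mathcal I(z)$ then contains at least $k$ support points of $v$. Otherwise we would have $\langle z,v\rangle\le\sqrt{k/s}+\sqrt\delta/2\le\frac34\sqrt\delta$. Thus $\operatorname{supp}v_K\in\mathcal L$ for some set $K$ of $k$ blocks, where $v_K$ is the restriction of $v$ to $K$. There are at most $(32e/\delta)^k$ choices of $K$.

Fix $K$, and set $\zeta=\epsilon/8$ and $x_0=\frac ks\big(\frac\lambda2+(1-\frac\epsilon4)S\big)$. Distinguish whether $H(v)-H(v-v_K)$ is at most $x_0$ or larger. Since $H$ is affine,

$$e^{H(v)}\mathbf 1\{\operatorname{supp}v_K\in\mathcal L\}\le e^{x_0+H(v-v_K)}\mathbf 1\{\operatorname{supp}v_K\in\mathcal L\}+e^{-\zeta x_0+H(v+\zeta v_K)}.$$

The hypothesis of the lemma applies to both $v-v_K$ and $v+\zeta v_K$.

The vector $v_K$ is uniform on $M^k$ values and independent of $(H,A,v-v_K)$. So the first term has expectation at most

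$$5^T(128e/\delta^2)^kM^{-k}e^{x_0-\lambda k/(2s)}=5^T(128e/\delta^2)^kM^{-\epsilon k/4}.$$

By (7), the second term has expectation at most

$$\exp\Big(\frac{\zeta k}s\Big[\frac\lambda2(1+\zeta)-\Big(1-\frac\epsilon4\Big)S\Big]\Big)\le M^{-\epsilon^2k/64}.$$

This step is where the constant $2$ in the threshold enters.

Summing over $K$ gives at most $2\cdot5^T(C\delta^{-3}M^{-\epsilon^2/64})^k$. For large $C_1$, Assumption 2 gives $C\delta^{-3}\le M^{\epsilon^2/128}$. Since $k\log M\ge\delta S/32$, the claim follows. $\square$
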